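# The Price of Silence in Decision-Dependent Games: Asymptotic Optimality Requires Fluctuating Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In games with decision-dependent distributions, the averaged stochastic forward-backward method estimates the equilibrium with optimal asymptotic covariance, although each player sees only its own data. We ask whether players who do not communicate can be this accurate while also deploying decisions at mean-square distance $O(1/t)$ from the equilibrium. If the players interact at first order, they cannot. We prove an uncertainty principle: the mean-square remainder in one player's efficient expansion, multiplied by the mean-square deviation of its rivals' decisions, is asymptotically at least $\mathfrak c/t^2$. The averaged method matches this bound in order. The constant $\mathfrak c$ is explicit, and it is exact in linear Gaussian games with two mutually coupled scalar players. Consequently, efficient estimation forces the cumulative squared deviation of the decisions to grow faster than $\log n$, in contrast with the classical theory for a single learner.

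## 1 Introduction

Learning systems that serve the same population affect one another through the data they collect. A lender that changes its scoring rule, for instance, changes the applicants seen by its competitors. Multiplayer performative prediction (Narang et al., 2023) models this situation as a game in which each player's data distribution depends on everyone's decisions. Competitors rarely share their samples, so each of them has to learn from its own.

Formally, $k$ players choose the blocks of a vector $x=(x^{(1)},\dots,x^{(k)})$. Player $i$ then receives a sample $z^{(i)}\sim\mathcal D_i(x)$ and evaluates a stochastic gradient $G_i(x^{(i)},z^{(i)})$. The equilibrium $x_\star$ is the zero of the stacked mean gradient $R(x)$. In the *stochastic forward-backward method*, each player iterates

$$
x^{(i)}_{t+1}=\operatorname{proj}_{\mathcal X_i}\big(x^{(i)}_t-\eta_tG_i(x^{(i)}_t,z^{(i)}_t)\big),\qquad z_t^{(i)}\sim\mathcal D_i(x_t). \tag{SFB}
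$$

Cutler, Díaz, and Drusvyatskiy (2024) proved that the running average $\widehat x_t$ of these iterates satisfies

$$
\widehat x_t-x_\star=-W^{-1}\,\frac1t\sum_{s<t}\xi_s+r_t,\qquad r_t=o_{\mathbb P}(t^{-1/2}), \tag{1}
$$

where $W=\nabla R(x_\star)$ and $\xi_s$ is the gradient noise. They also proved that the resulting covariance $V=W^{-1}\Sigma W^{-\top}$ is locally minimax optimal, where $\Sigma$ is the noise covariance at equilibrium.

In a game, the expansion (1) has a curious feature. Unless $W$ is block diagonal, the estimate of player $i$ contains the noise in samples that player $i$ never saw. The only route between the players is the decisions they deploy. These decisions fluctuate on the scale $\sqrt{\eta_t}$, which is much larger than the statistical error $t^{-1/2}$. A single learner can remove the excess fluctuation by preconditioning with $W^{-1}$. We ask whether players who do not communicate can remove it too, and we obtain the following answer.

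> **Without communication, the fluctuations of SFB are a necessary cost of its optimality.**

### 1.1 Summary of Main Results

We judge a procedure by two quantities. The first is the *remainder* $r_t$ that (1) defines for any sequence of estimates $\widehat x_t$. We call the estimates *efficient* if $r_t=o_{\mathbb P}(t^{-1/2})$. The second is the *cost* of the deployed decisions,

$$
\mathcal C_n=\sum_{t<n}\mathbb E\|x_t-x_\star\|^2 .
$$

For averaged SFB with $\eta_t\propto t^{-\nu}$ and $\nu\in[\frac23,1)$, the mean-square remainder is $O(1/(t^2\eta_t))$ and the cost is $O(\sum_{t<n}\eta_t)$. A smaller step size improves one bound and worsens the other. Our main result shows that every procedure faces this trade-off.

**Theorem 1 (Uncertainty principle, informal; see Theorems 5 and 11).** *Suppose that player $i$ sees only its own data and that its mean gradient depends at first order on its rivals' decisions. Suppose that, asymptotically, its mean-square remainder is at most $A/(t^2\eta_t)$ and its rivals' cost is at most $B\sum_{t<n}\eta_t$. Then $AB\ge\mathfrak c$ for an explicit constant $\mathfrak c>0$. For player 1 of a linear Gaussian game with two scalar players and noise variances $\sigma_1^2,\sigma_2^2$,*

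$$
\mathfrak c=\Bigg(\frac{W_{12}}{\det W}\cdot\frac{\sigma_2^2}{W_{22}+\sqrt{W_{22}^2+W_{12}^2\sigma_2^2/\sigma_1^2}}\Bigg)^2, \tag{2}
$$

*and this value cannot be increased if $W_{21}\ne0$.*

The lower bound covers nonlinear games, non-Gaussian data, and any number of players. The players may use arbitrary rules and shared randomness, and they may know the game completely. The rivals of player $i$ may even see all the samples.

**Theorem 2 (Efficiency versus cost, informal; see Corollary 6 and Theorem 12).** *Suppose that $W$ is not block diagonal and that each player sees only its own data.*

1. *(Growth rate) Every efficient procedure has $\mathcal C_n/\log n\to\infty$. Averaged SFB can make this divergence arbitrarily slow.*
2. *(Leading constant) In linear Gaussian games, even procedures that give up efficiency have a Bayes cost of at least $(\operatorname{tr}V+\kappa_\star-o(1))\log n$ along a subsequence, with $\kappa_\star>0$. Players who pool their data achieve $(\operatorname{tr}V)\log n$. We determine the optimal $\kappa_\star$ to leading order in the strength of the coupling.*

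As an illustration, take the game in Figure 1 of Cutler et al. (2024), with an unknown intercept added. Here $\Sigma=I_2$, $W_{11}=W_{22}=1$, and $W_{12}=W_{21}=-\rho$. The constant (2) equals $\rho^2(1-\rho^2)^{-2}(1+\sqrt{1+\rho^2})^{-2}$. The best coefficient of $\log n$ is $2+6\rho^2+O(\rho^4)$ with pooled data and $2+8\rho^2+O(\rho^3)$ without.

Our sharpness results have limits. We prove that $\mathfrak c$ is exact only for two scalar players, and for one player's inequality at a time. The best joint trade-off for all players remains open, as does the exact value of $\kappa_\star$ at fixed coupling.

### 1.2 Related Work

**Learning with decision-dependent distributions.** The framework is due to Perdomo et al. (2020), and we use the multiplayer version of Narang et al. (2023). The closest work is that of Cutler et al. (2024). Li et al. (2025) and Zhang et al. (2026) develop inference and efficiency theory for repeated retraining, the latter also for games. The efficiency bounds in this literature do not restrict which player sees which sample, so they do not detect the obstruction studied here.

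**Stochastic approximation.** Efficiency of averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992). Bach and Moulines (2011) and Gadat and Panloup (2017) bound the higher-order terms. The risk bound of the latter contains a term of order $t^{-(2-\nu)}$, which Remark 7 shows to be unavoidable in games. Lai and Robbins (1979) studied the cumulative squared deviation and showed that a single scalar learner can be efficient at logarithmic cost. Wei (1987) treats adaptive schemes in several dimensions.

**Lower bounds for uncoupled learning.** Hart and Mas-Colell (2003) and Hart and Mansour (2010) study players who do not know one another's payoffs. Fiegel et al. (2026) prove slow last-iterate rates in zero-sum matrix games with bandit feedback. Mahrous and Di Pietro (2026) prove a finite-horizon regret bound for decentralized learners under strong performative feedback. Our obstruction is of a different kind: it arises in strongly monotone games, for arbitrarily weak coupling, and even when the game is known.

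**Communication through actions.** That a control input can also carry information is the theme of Witsenhausen (1968). For information-theoretic bounds in linear-quadratic models, see Grover and Sahai (2010), Park and Sahai (2013), and Chen and Gündüz (2025). Our Lemma 9 adapts the entropy recursions of causal rate-distortion theory (Tatikonda et al., 2004) to a source that the sender can steer. The procedure in Theorem 11 borrows the feedback coding idea of Schalkwijk and Kailath (1966), which was itself inspired by stochastic approximation.

### 1.3 Outline

Sections 2 and 3 set up the notation and the model. Section 4 gives the upper bounds for averaged SFB. Section 5 proves the uncertainty principle, and Section 6 treats the constants in linear Gaussian games. Supporting arguments are in the appendices.

## 2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. Deleting block $i$ from $x$ gives $x^{(-i)}$, and matrix blocks such as $W_{i,-i}$ are indexed in the same way. The letter $C$ denotes a finite constant that may change from line to line.

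**Step sizes.** A positive sequence $(\eta_t)_{t\ge0}$ is *admissible* if it is nonincreasing, tends to zero, and satisfies $\eta_{t+1}^{-1}-\eta_t^{-1}\to0$. An example is $(t+1)^{-\nu}$ with $\nu\in(0,1)$. Admissibility implies $t\eta_t\to\infty$ and $\eta_{t+1}/\eta_t=1-o(\eta_t)$. It also implies that $\eta_t/\eta_n\to1$ uniformly over $|t-n|\le C/\eta_n$ as $n\to\infty$.

**Entropy and information.** All $\sigma$-algebras below are generated by random elements of Polish spaces. We write $h$ for differential entropy, $\mathsf H$ for Shannon entropy, $\mathsf I$ for mutual information, and $\mathrm{KL}$ for relative entropy, all in nats. Besides the chain rules, we use two standard facts. First, a real random variable $U$ satisfies

$$
h(U\mid\mathcal G)\le\tfrac12\log\big(2\pi\mathrm e\,\|U-U'\|_2^2\big)\quad\text{for every $\mathcal G$-measurable }U'. \tag{3}
$$

Second, let $\mathcal G\subset\mathcal K$, let $U$ be $\mathcal K$-measurable, and let $z$ have conditional law $\mathsf P$ given $\mathcal K$. Then every $\mathcal G$-measurable random probability measure $\mathsf P'$ satisfies

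$$
\mathsf I(U;z\mid\mathcal G)\le\mathbb E\,\mathrm{KL}(\mathsf P\,\|\,\mathsf P'). \tag{4}
$$

## 3 Background on Uncoupled Learning in Decision-Dependent Games

Let $\mathcal X=\prod_i\mathcal X_i$, where each $\mathcal X_i\subset\mathbf R^{d_i}$ is closed and convex. Let $\mathcal D(x)=\prod_i\mathcal D_i(x)$ be a Markov kernel from $\mathcal X$ to a product of Polish spaces. We stack the measurable maps $G_i(x^{(i)},z^{(i)})\in\mathbf R^{d_i}$ into $G(x,z)$ and set

$$
R(x)=\mathbb E_{z\sim\mathcal D(x)}G(x,z),\qquad \xi(x,z)=G(x,z)-R(x).
$$

The sample $z^{(i)}$ stands for everything that player $i$ observes in one round.

**Assumption 1 (Regular equilibrium).** The map $R$ is Lipschitz and $\mu$-strongly monotone on $\mathcal X$, with $\mu>0$. It vanishes at a point $x_\star\in\operatorname{int}\mathcal X$ and has a Lipschitz Jacobian near $x_\star$.

**Assumption 2 (Noise).** We have $\sup_{x\in\mathcal X}\mathbb E_{z\sim\mathcal D(x)}\|\xi(x,z)\|^4<\infty$. The law of $\xi(x,z)$ under $z\sim\mathcal D(x)$ is weakly continuous at $x=x_\star$. Its covariance there, $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)$, is positive definite.

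**Assumption 3 (Noisy monitoring).** For each $i$ there is a matrix $F_i\succeq0$ such that all $x\in\mathcal X$ satisfy

$$
\mathrm{KL}\big(\mathcal D_i(x)\,\big\|\,\mathcal D_i(x^{(i)},x_\star^{(-i)})\big)\le\tfrac12\,y^\top F_i\,y,\qquad\text{where }y=(x-x_\star)^{(-i)}.
$$

When $\Sigma\succ0$, the first two assumptions follow from the hypotheses of the optimality theorem of Cutler et al. (2024). The third says that a small move by the rivals is hard to detect from one sample. By the $\chi^2$ bound on relative entropy, it holds when the $\mathcal D_i(x)$ have densities with respect to a common probability measure that are bounded below and uniformly Lipschitz in $x$. It excludes players who see a rival's decision exactly and could read messages in its low-order digits.

Throughout, $W=\nabla R(x_\star)$, $M=W^{-1}$, and $V=M\Sigma M^\top$. By strong monotonicity, $W$ and $M$ have positive definite symmetric parts. Their principal submatrices are therefore invertible.

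**Definition 3 (Procedures).** A *procedure* consists of a random seed $\varsigma$, decisions $x_t\in\mathcal X$, and estimates $\widehat x_t$. Both $x_t$ and $\widehat x_t$ are measurable functions of $(\varsigma,z_0,\dots,z_{t-1})$, and given these variables, $z_t\sim\mathcal D(x_t)$. Player $i$ is *isolated* if $x_t^{(i)}$ and $\widehat x_t^{(i)}$ are functions of $(\varsigma,z_0^{(i)},\dots,z_{t-1}^{(i)})$ alone. The procedure is *uncoupled* if every player is isolated.

Unless we say otherwise, these functions may depend on the game. For any procedure we write

$$
e_t=x_t-x_\star,\quad g_t=G(x_t,z_t),\quad \xi_t=\xi(x_t,z_t),\quad S_t=\sum_{s<t}\xi_s,\quad r_t=\widehat x_t-x_\star+\frac{MS_t}{t}.
$$

The cost of the rivals of player $i$ is $\mathcal C_n^{(-i)}=\sum_{t<n}\mathbb E\|e_t^{(-i)}\|^2$.

**Example 1 (Linear Gaussian games).** Let the decisions be unconstrained, and let player $i$ observe block $i$ of

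$$
g_t=W(x_t-x_\star)+\xi_t,\qquad \xi_t\sim\mathsf N(0,\Sigma),
$$

where $W+W^\top\succ0$. Quadratic losses with Gaussian location families lead to this model. All three assumptions hold, with $F_i=W_{i,-i}^\top\Sigma_i^{-1}W_{i,-i}$.

Players who pool their data can run $x_{t+1}=x_t-Mg_t/(t+1)$, which gives $e_t=-MS_t/t$ for $t\ge1$. With $\widehat x_t=x_t$, they obtain $r_t=0$ and $\mathcal C_n\sim(\operatorname{tr}V)\log n$. If $W$ is block diagonal, this procedure is uncoupled. Thus our lower bounds need both isolation and coupling.

## 4 Cost and Remainder of Averaged SFB

The following estimates are the benchmark for our lower bounds. They follow from standard arguments, which we give in Appendix A.

**Proposition 4 (Averaged SFB).** *Suppose that Assumptions 1 and 2 hold. Run SFB from a fixed initial point, with admissible step sizes satisfying $\sum_{s<t}\eta_s=O(\eta_t^{-1/2})$, and let $\widehat x_t=\frac1t\sum_{s<t}x_s$. This procedure is uncoupled, and*

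$$
\mathbb E\|e_t\|^2=O(\eta_t),\qquad \mathbb E\|r_t\|^2=O\Big(\frac1{t^2\eta_t}\Big). \tag{5}
$$

*In particular, it is efficient. For any sequence $\gamma_n\to\infty$, the step sizes can be chosen so that $\mathcal C_n=o(\gamma_n\log n)$.*

## 5 The Uncertainty Principle

Fix a player $i$ and a direction $v\in\mathbf R^{d_i}$, and define

$$
q=v^\top M_{i,-i}\Sigma_{-i}M_{i,-i}^\top v,\qquad w=W_{i,-i}^\top M_{ii}^\top v .
$$

Here $q$ is the part of the efficient variance of $\langle v,\widehat x_t^{(i)}\rangle$ that comes from the rivals' samples. The identity $MW=I$ gives $M_{ii}W_{i,-i}=-M_{i,-i}W_{-i,-i}$. Hence $q>0$ if and only if $w\neq0$, and a direction with $q>0$ exists if and only if $W_{i,-i}\ne0$. For such a direction, set

$$
\mathfrak c=\min\big\{\|y\|^2\ :\ 2w^\top y+y^\top F_i\,y\ge q\big\}\in(0,\infty). \tag{6}
$$

The constraint in (6) is a budget. The rivals' noise creates uncertainty for player $i$ at rate $q$. The rivals can cancel it by steering their decisions, which gives the linear term. They can also reveal it through the samples of player $i$, which gives the quadratic term.

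**Theorem 5 (Uncertainty principle).** *Suppose that Assumptions 1–3 hold, player $i$ is isolated, and $q>0$. Let $(\eta_t)$ be any admissible sequence.*

1. *(Cumulative form) Suppose that $x_t\to x_\star$ in probability and that*

$$
A=\limsup_{t\to\infty}\,t^2\eta_t\,\mathbb E\langle v,r_t^{(i)}\rangle^2\qquad\text{and}\qquad B=\liminf_{n\to\infty}\frac{\mathcal C_n^{(-i)}}{\sum_{t<n}\eta_t}
$$

*are finite. Then $AB\ge\mathfrak c$. If $B$ is defined with $\mathcal C_n$ in place of $\mathcal C_n^{(-i)}$, the convergence hypothesis can be dropped.*

2. *(Pointwise form) If $\mathbb E\|e_t\|^2=O(\eta_t)$, then $\liminf_{t\to\infty} t^2\eta_t\,\mathbb E\langle v,r_t^{(i)}\rangle^2>0$.*

The sequence $\eta_t$ only sets the scale, and the procedure need not use step sizes at all. The theorem shows that neither bound in (5) can be improved in order while the other is retained. It also has a consequence that requires no rate for the remainder.

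**Corollary 6 (Efficiency has superlogarithmic cost).** *Suppose that Assumptions 1–3 hold, player $i$ is isolated, and $W_{i,-i}\neq0$. If $\sqrt t\,r_t^{(i)}\to0$ in probability, then $\mathcal C_n/\log n\to\infty$. In particular, $\limsup_t t\,\mathbb E\|x_t-x_\star\|^2=\infty$.*

The proof is a truncation argument, given in Appendix B.2.

**Remark 7 (The remainder is excess risk).** In Example 1, draw $x_\star\sim\mathsf N(0,V)$, and consider procedures whose rules and seed do not depend on $x_\star$. The pooled history is equivalent to the seed together with the observations $x_s-Mg_s=x_\star-M\xi_s$. The posterior at time $t$ is therefore $\mathsf N(m_t,V/(t+1))$, where

$$
m_t=\frac1{t+1}\sum_{s<t}(x_s-Mg_s),\qquad\text{and}\qquad \mathbb E\|\widehat x_t-x_\star\|^2=\frac{\operatorname{tr}V}{t+1}+\mathbb E\|\widehat x_t-m_t\|^2. \tag{7}
$$

Moreover, $\|\widehat x_t-m_t-r_t\|_2=O(1/t)$. Theorem 5 applies to these prior-averaged expectations, because translation by $x_\star$ gives a procedure for the game with equilibrium zero whose seed contains $x_\star$. So if $W$ is not block diagonal, any uncoupled procedure with $\mathbb E\|e_t\|^2=O(t^{-\nu})$, $\nu\in(0,1)$, satisfies

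$$
\mathbb E\|\widehat x_t-x_\star\|^2\ge\frac{\operatorname{tr}V}{t}+\frac{c_0}{t^{2-\nu}}
$$

for some $c_0>0$ and all large $t$.

### 5.1 Tracking Systems

We will reduce the game to the problem of tracking a steered Gaussian random walk.

**Definition 8 (Tracking system).** A *tracking system* consists of filtrations $\mathcal G_j\subset\mathcal H_j$ and square-integrable, $\mathcal H_j$-measurable real random variables $U_j,b_j$ such that

$$
U_{j+1}=U_j+b_j+N_j,
$$

where $N_j\sim\mathsf N(0,q_j)$ is independent of $\mathcal H_j$ and $q_j>0$. We write

$$
\Delta_j=\|U_j-\mathbb E[U_j\mid\mathcal G_j]\|_2,\qquad h_j=h(U_j\mid\mathcal G_j),\qquad \iota_j=\mathsf I(U_{j+1};\mathcal G_{j+1}\mid\mathcal G_j),
$$

and we require each $\iota_j$ to be finite.

**Lemma 9 (Entropy balance).** *In a tracking system, for all $j\ge1$ and $a\in[0,1]$,*

$$
\tfrac12\log(2\pi\mathrm e\,q_{j-1})-\iota_{j-1}\le h_j\le\tfrac12\log(2\pi\mathrm e\,\Delta_j^2), \tag{8}
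$$

$$
h_{j+1}-h_j\ge a-\frac{a^2}2-\frac{(a\Delta_j+\|b_j\|_2)^2}{2q_j}-\iota_j. \tag{9}
$$

*Proof.* We have $h_j=h(U_j\mid\mathcal G_{j-1})-\iota_{j-1}$ and

$$
h(U_j\mid\mathcal G_{j-1})\ge h(U_j\mid\mathcal H_{j-1})=\tfrac12\log(2\pi\mathrm e\,q_{j-1}).
$$

Together with (3), this proves (8). In particular, $h_j$ is finite for $j\ge1$.

Expanding $h(U_j,U_{j+1}\mid\mathcal G_j)$ in both orders gives

$$
h_{j+1}+\iota_j-h_j=h(U_{j+1}\mid U_j,\mathcal G_j)-h(U_j\mid U_{j+1},\mathcal G_j).
$$

The first term on the right is at least $\frac12\log(2\pi\mathrm e\,q_j)$. For the second, put $\widehat U_j=\mathbb E[U_j\mid\mathcal G_j]$ and apply (3) with the predictor $(1-a)U_{j+1}+a\widehat U_j$. Its error is $a(U_j-\widehat U_j)-(1-a)(b_j+N_j)$. Since $N_j$ is independent of $\mathcal H_j$, the mean square of this error is at most

$$
D=(1-a)^2q_j+(a\Delta_j+\|b_j\|_2)^2 .
$$

Hence $h_{j+1}+\iota_j-h_j\ge\frac12\log(q_j/D)\ge\frac12(1-D/q_j)$, which is (9). ∎

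### 5.2 Proof of Theorem 5

Fix an integer $J\ge1$ and a number $\delta\in(0,1]$. A *window* is a time interval $[n,n+J\ell)$, divided into $J$ blocks by the times $t_j=n+j\ell$. We consider sequences of windows along which $n\to\infty$, $\ell\eta_n\to\delta$, and

$$
\frac1{J\delta}\sum_{t_0\le t<t_J}\mathbb E\big[e_t^{(-i)}e_t^{(-i)\top}\big]\to P,\qquad \eta_n\sum_{t_0\le t<t_J}\mathbb E\min\{1,\|e_t\|^2\}\to0 \tag{10}
$$

for some matrix $P\succeq0$. Define

$$
\beta=\sqrt{w^\top Pw},\qquad f=\operatorname{tr}(F_iP),\qquad E_j=\sqrt{\eta_n}\,t_j\langle v,r_{t_j}^{(i)}\rangle .
$$

The next lemma removes the nonlinearity and the non-Gaussian noise. Its proof is in Appendix B.1.

**Lemma 10 (Gaussian surrogate).** *For each window in such a sequence, an extension of the probability space carries a tracking system indexed by $0\le j\le J$, with $q_j=q\delta$, such that*

$$
\sum_{j=0}^J\|b_j\|_2^2\le J\delta^2\beta^2+o(1),\qquad \sum_{j=0}^{J-1}\iota_j\le\tfrac12J\delta f+o(1),\qquad \Delta_j\le\|E_j\|_2+\|b_j\|_2+\delta .
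$$

**The cumulative form.** Take $\delta=J^{-1/2}$. Partition time into consecutive windows, using $\ell=\lceil\delta/\eta_n\rceil$ for the window that starts at $n$. The sum of $\eta_t$ over a window tends to $J\delta$.

If the rivals' cost in every late window were at least $B'J\delta$ for some $B'>B$, summation would contradict the definition of $B$. Hence the first limit in (10) holds along a subsequence, with $\operatorname{tr}P\le B$. The second holds because $x_t\to x_\star$ in probability. If $B$ is defined with $\mathcal C_n$, we select the windows by their total cost instead, and the second limit follows from $\eta_n\to0$. In either case, $\limsup\|E_j\|_2^2\le A$.

Fix $\alpha>0$ and let $J\ge\alpha^2$. Sum (9) over $1\le j<J$ with $a=\alpha\delta$, and bound $h_1$ and $h_J$ by (8). Lemma 10, Minkowski's inequality, and the identity $J\delta^2=1$ give, in the limit along the windows,

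$$
\frac12\log\frac{(\sqrt A+\beta+\delta)^2}{q\delta}\ge(J-1)\Big(\alpha\delta-\frac{\alpha^2\delta^2}2\Big)-\frac{\big(\alpha(\sqrt A+\delta)+(1+\alpha\delta)\beta\big)^2}{2q\delta}-\frac f{2\delta}.
$$

The matrix $P$ depends on $J$ but not on $\alpha$. Multiply by $\delta$ and let $J\to\infty$ along a subsequence on which $P$ converges. Keeping the names $P,\beta,f$ for the limits, we obtain $\operatorname{tr}P\le B$ and

$$
2\alpha q\le(\alpha\sqrt A+\beta)^2+qf\qquad\text{for all }\alpha>0 .
$$

By Lemma 14, this implies $q\le2\beta\sqrt A+Af$.

Finally, use coordinates in an orthonormal eigenbasis of $F_i$. Define $y_l=\pm\sqrt{AP_{ll}}$, choosing the sign so that $w_ly_l\ge0$. Then

$$
y^\top F_iy=Af,\qquad w^\top y=\sqrt A\sum_l|w_l|\sqrt{P_{ll}}\ge\beta\sqrt A .
$$

Thus $y$ is feasible in (6), and $\mathfrak c\le\|y\|^2=A\operatorname{tr}P\le AB$.

**The pointwise form.** Suppose that $t^2\eta_t\mathbb E\langle v,r_t^{(i)}\rangle^2\to0$ along a sequence of times $t$. Take $J=1$, $\ell=\lceil\delta/\eta_t\rceil$, and $n=t-\ell$. Along a subsequence, (10) holds with $\operatorname{tr}P$ bounded independently of $\delta$, and $\|E_1\|_2\to0$. By (8) and Lemma 10,

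$$
\sqrt{q\delta}\,\mathrm e^{-\iota_0}\le\Delta_1\le\|E_1\|_2+\|b_1\|_2+\delta .
$$

In the limit, $\sqrt{q\delta}\,\mathrm e^{-C\delta}\le C\delta$, with $C$ independent of $\delta$. This fails for small $\delta$. ∎

## 6 Sharp Constants in Linear Gaussian Games

This section concerns the games of Example 1. Procedures may now depend on $W$ and $\Sigma$, but not on $x_\star$. We write $Y_t=\sum_{s<t}g_s$, so player $i$ knows $Y_t^{(i)}$.

First consider two scalar players, with $i=1$ and $v=1$. Then $q=M_{12}^2\sigma_2^2$, $w=-M_{12}W_{22}$, and $F_1=W_{12}^2/\sigma_1^2$. Therefore $\mathfrak c=M_{12}^2c^2$, where $c$ is the positive root of

$$
2W_{22}\,c+F_1c^2=\sigma_2^2 . \tag{11}
$$

This is formula (2).

**Theorem 11 (The constant is exact).** *Consider a linear Gaussian game with two scalar players and $W_{12}W_{21}\ne0$. For every admissible $(\eta_t)$ and every $\varepsilon>0$, there is an uncoupled procedure that, for every $x_\star$, satisfies (5) and has $AB\le\mathfrak c+\varepsilon$. Here $A$ and $B$ are as in Theorem 5, with $i=1$ and $v=1$.*

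Our last result allows any number of players and any dimensions. Draw $x_\star\sim\mathsf N(0,V)$ independently of the seed, include this draw in all expectations, and define $\kappa_\star$ by

$$
\operatorname{tr}V+\kappa_\star=\inf_{\text{uncoupled}}\ \limsup_{n\to\infty}\frac{\mathcal C_n}{\log n}.
$$

By (7), the infimum over all procedures is $\operatorname{tr}V$. Let $M_{\rm off}$ be $M$ with its diagonal blocks set to zero, and put

$$
Q=\operatorname{tr}(M_{\rm off}\Sigma M_{\rm off}^\top),\qquad\theta=\|M_{\rm off}W\|.
$$

**Theorem 12 (The coefficient of $\log n$).** *Every linear Gaussian game satisfies*

$$
Q\le(1+2\theta)\kappa_\star+\|V^{-1}\|\kappa_\star^2 .
$$

*If $\theta<\frac12$, then also $\kappa_\star\le Q/(1-2\theta)$.*

In particular, $\kappa_\star=0$ exactly when $W$ is block diagonal. As the off-diagonal blocks of $W$ tend to zero, the two bounds give $\kappa_\star=(1+O(\theta))Q$. Since

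$$
\operatorname{tr}V=\sum_{i,j}\operatorname{tr}(M_{ij}\Sigma_jM_{ij}^\top),\qquad Q=\sum_{i\ne j}\operatorname{tr}(M_{ij}\Sigma_jM_{ij}^\top),
$$

weakly coupled players who do not communicate pay once for their own noise and twice for their rivals' noise.

### 6.1 Proof of Theorem 11

Player 2 will deviate in proportion to $Y_t^{(2)}$, while player 1 maintains an estimate $Z_t$ of this quantity. Player 1 also uses its influence on player 2's data to drive $Z_t$ toward zero. As a result, almost all of player 2's deviation is spent on what player 1 does not yet know.

Fix $L>0$ and put $K=-W_{12}c/\sigma_1^2$. Start from $x_0=0$ and $Z_1=0$. For $t\ge1$, let $\bar x_t=\frac1t\sum_{s<t}x_s$ and deploy $x_t=\bar x_t+u_t$, where

$$
u_t^{(1)}=\frac{\eta_t}{W_{21}}\big((W_{22}-L)Z_t-\Psi_t\big),\qquad u_t^{(2)}=-\eta_tY_t^{(2)},\qquad \Psi_t=\frac{W_{21}Y_t^{(1)}-W_{11}Z_t}{\det W}.
$$

Player 1 computes

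$$
p_t=g_t^{(1)}-W_{11}u_t^{(1)}+\eta_tW_{12}Z_t,\qquad Z_{t+1}=Z_t+W_{21}u_t^{(1)}-\eta_tW_{22}Z_t+Kp_t .
$$

The estimates are

$$
\widehat x_t^{(1)}=\bar x_t^{(1)}-\frac{M_{11}Y_t^{(1)}+M_{12}Z_t}{t},\qquad \widehat x_t^{(2)}=\bar x_t^{(2)}.
$$

This procedure is uncoupled and does not involve $x_\star$.

Since $\bar x_t-x_\star=M(Y_t-S_t)/t$, we have

$$
g_t=Wu_t+\frac{Y_t}t+\tilde\xi_t,\qquad e_t=u_t+\frac{M(Y_t-S_t)}t,\qquad r_t=\widehat x_t-\bar x_t+\frac{MY_t}t, \tag{12}
$$

where $\tilde\xi_t=\xi_t-S_t/t$. The vectors $\tilde\xi_t$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $(1+1/t)\Sigma$.

Set $X_t=Y_t^{(2)}-Z_t$ and $K'=(W_{21}-KW_{11})/\det W$. Substitution gives

$$
\begin{aligned}
p_t&=-\eta_tW_{12}X_t+\tilde\xi_t^{(1)}+Y_t^{(1)}/t,\\
X_{t+1}-X_t&=-\eta_tW_{22}X_t-Kp_t+\tilde\xi_t^{(2)}+Y_t^{(2)}/t,\\
Z_{t+1}-Z_t&=-\eta_t(LZ_t+\Psi_t)+Kp_t,\\
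\Psi_{t+1}-\Psi_t&=\eta_tZ_t+K'p_t .
\end{aligned}
$$

Because $W_{21}\ne0$, the vector $Y_t$ is a fixed linear function of $\chi_t=(X_t,Z_t,\Psi_t)^\top$. Thus

$$
\chi_{t+1}=\big(I-\eta_tH+O(1/t)\big)\chi_t+\Lambda\tilde\xi_t,
$$

where the $O(1/t)$ matrix is deterministic and

$$
H=\begin{pmatrix}W_{22}+F_1c&0&0\\KW_{12}&L&1\\K'W_{12}&-1&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}-K&1\\K&0\\K'&0\end{pmatrix}.
$$

All eigenvalues of $H$ have positive real part, and $1/t=o(\eta_t)$. By Lemma 15, $\eta_t\mathbb E\chi_t\chi_t^\top$ converges to the unique solution $\Pi$ of $H\Pi+\Pi H^\top=\Lambda\Sigma\Lambda^\top$.

This solution has the form $\operatorname{diag}(c,\Pi')$. Indeed, for a matrix of this form the $(1,1)$ entry of the equation reduces to (11). The other entries of the first row and column hold because $W_{12}c=-K\sigma_1^2$. What remains is a uniquely solvable Lyapunov equation for the $2\times2$ block $\Pi'$, and its trace gives

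$$
2L\,\Pi_{22}=\sigma_1^2(K^2+K'^2).
$$

Now (12) yields (5), together with $r_t^{(1)}=M_{12}X_t/t$ and $\mathbb E\|e_t-u_t\|^2=o(\eta_t)$. Since $u_t^{(2)}=-\eta_t(X_t+Z_t)$, we conclude that

$$
A=M_{12}^2\,c,\qquad B=c+\frac{\sigma_1^2(K^2+K'^2)}{2L}.
$$

Taking $L$ large completes the proof. ∎

### 6.2 Proof of Theorem 12

Let $\mathcal H_t$ be generated by the seed and $g_0,\dots,g_{t-1}$. In this proof, put $u_t=x_t-m_t$, with $m_t$ as in (7), and $\tilde\xi_t=g_t-Wu_t$. By the form of the posterior, $\tilde\xi_t\sim\mathsf N(0,\frac{t+2}{t+1}\Sigma)$ is independent of $\mathcal H_t$. Moreover,

$$
m_{t+1}=m_t-\frac{M\tilde\xi_t}{t+2},\qquad \mathbb E\|e_t\|^2=\frac{\operatorname{tr}V}{t+1}+\mathbb E\|u_t\|^2 .
$$

So $\kappa_\star$ is the infimum, over uncoupled procedures, of

$$
\kappa=\limsup_{n\to\infty}\frac1{\log n}\sum_{t<n}\mathbb E\|u_t\|^2.
$$

**Lower bound.** Take an uncoupled procedure with $\kappa<\infty$. Pass to a subsequence of $n$ along which, for every coordinate $l$,

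$$
\frac1{\log n}\sum_{t<n}\mathbb E\,u_{t,l}^2\to\kappa_l,\qquad\frac1{\log n}\sum_{t<n}\mathbb E\,(M_{\rm off}Wu_t)_l^2\to\beta_l^2 .
$$

Then $\sum_l\kappa_l\le\kappa$ and $\sum_l\beta_l^2\le\theta^2\kappa$.

Fix a coordinate $l$ for which $Q_l=(M_{\rm off}\Sigma M_{\rm off}^\top)_{ll}$ is positive. Let $i$ be the player who owns it, and let $\mathcal G_t$ be generated by the seed and that player's observations before time $t$. Put

$$
U_t=(M_{\rm off}Y_t)_l,\qquad b_t=(M_{\rm off}Wu_t)_l,\qquad N_t=(M_{\rm off}\tilde\xi_t)_l .
$$

The variable $U_{t+1}$ is determined by $\mathcal H_t$ and $\tilde\xi_t^{(-i)}$. Given these, $g_t^{(i)}$ has law $\mathsf N((Wu_t)^{(i)},\frac{t+2}{t+1}\Sigma_i)$. Applying (4) with the centered version of this law gives

$$
\iota_t\le\tfrac12\mathbb E\|\Sigma^{-1/2}Wu_t\|^2\le\tfrac12\|V^{-1}\|\,\mathbb E\|u_t\|^2 .
$$

We therefore have a tracking system with $Q_l\le q_t\le2Q_l$.

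The identity $(t+1)u_t=(t+1)x_t-\sum_{s<t}x_s+MY_t$ shows that $(t+1)u_{t,l}-U_t$ is $\mathcal G_t$-measurable. Hence $\Delta_t\le(t+1)\|u_{t,l}\|_2$. Also, $\mathbb EU_n^2=O(n\log n)$ by Cauchy–Schwarz, so $h_n\le(\frac12+o(1))\log n$.

Fix $\alpha>0$. Sum (9) with $a=\alpha/(t+1)$ over $\lceil\alpha\rceil\le t<n$, divide by $\log n$, and use Minkowski's inequality. In the limit,

$$
2\alpha Q_l\le(\alpha\sqrt{\kappa_l}+\beta_l)^2+Q_l\big(1+\|V^{-1}\|\kappa\big).
$$

Lemma 14 gives $Q_l\le2\beta_l\sqrt{\kappa_l}+\kappa_l(1+\|V^{-1}\|\kappa)$, which also holds when $Q_l=0$. Summing over $l$ and applying Cauchy–Schwarz yields $Q\le(1+2\theta)\kappa+\|V^{-1}\|\kappa^2$.

**Upper bound.** The recursion $x_0=0$, $x_{t+1}=x_t-(M-M_{\rm off})g_t/(t+2)$ is uncoupled. It satisfies

$$
u_{t+1}=\Big(I-\frac{I-M_{\rm off}W}{t+2}\Big)u_t+\frac{M_{\rm off}\tilde\xi_t}{t+2}.
$$

The matrix in parentheses has norm at most $1-(1-\theta)/(t+2)$. Hence $D_t=(t+1)\mathbb E\|u_t\|^2$ obeys

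$$
D_{t+1}\le\Big(1-\frac{1-2\theta+o(1)}{t+1}\Big)D_t+\frac Q{t+1}.
$$

For $\theta<\frac12$ this implies $\limsup_tD_t\le Q/(1-2\theta)$, and so $\kappa\le Q/(1-2\theta)$. ∎

## Appendix A. Proof Deferred from Section 4

Put $a_t=e_t-\eta_tR(x_t)$. Assumption 1 gives $\|a_t\|^2\le(1-\mu\eta_t)\|e_t\|^2$ for large $t$. Since the projection is nonexpansive, $\|e_{t+1}\|\le\|a_t-\eta_t\xi_t\|$. Expanding the fourth power and using Assumption 2 and Young's inequality, we obtain

$$
\mathbb E\|e_{t+1}\|^4\le(1+\mu\eta_t)\mathbb E\|a_t\|^4+C\eta_t^3\le(1-\mu\eta_t)\mathbb E\|e_t\|^4+C\eta_t^3 .
$$

As $\eta_{t+1}/\eta_t=1-o(\eta_t)$, it follows that $\mathbb E\|e_t\|^4=O(\eta_t^2)$. This proves the first bound in (5).

Next, write $e_{t+1}=e_t-\eta_t(We_t+\xi_t+\varrho_t)$. The vector $\varrho_t$ is the sum of two terms. The first is $R(x_t)-We_t$, whose norm is at most $C\|e_t\|^2$. The second comes from the projection and has norm at most $\|g_t\|$. Since $x_\star$ is interior, there is $c_0>0$ such that the second term vanishes unless $\|e_t\|\ge c_0$ or $\eta_t\|g_t\|\ge c_0$. The conditional second moment of $g_t$ is at most $C(1+\|e_t\|^2)$, so

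$$
\mathbb E\|\varrho_t\|^2\le C\,\mathbb E\|e_t\|^4+C\eta_t^2\,\mathbb E\|g_t\|^4=O(\eta_t^2).
$$

With $\tau_t=1/\eta_t$, summation by parts gives

$$
tWr_t=\sum_{s<t}(We_s+\xi_s)=\tau_0e_0-\tau_te_t+\sum_{s=1}^t(\tau_s-\tau_{s-1})e_s-\sum_{s<t}\varrho_s .
$$

We have $\sum_{s=1}^t(\tau_s-\tau_{s-1})\tau_s^{-1/2}\le2\sqrt{\tau_t}$. Therefore $\|tWr_t\|_2=O(\sqrt{\tau_t}+\sum_{s<t}\eta_s)=O(\sqrt{\tau_t})$, which is the second bound in (5). Efficiency follows from $t\eta_t\to\infty$.

For the last claim, we may assume that $\gamma_n$ is nondecreasing and $1\le\gamma_n\le\log(n+3)$. Apply Lemma 13 to $D_t=(t+1)/\sqrt{\gamma_t}$. The resulting step sizes satisfy $\sum_{t<n}\eta_t\le\sqrt{\gamma_n}\,(1+\log n)$. This quantity is both $O(\eta_n^{-1/2})$ and $o(\gamma_n\log n)$. ∎

## Appendix B. Proofs Deferred from Section 5

Throughout this appendix, $T_t=\langle v,(MS_t)^{(i)}\rangle$.

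### B.1 Proof of Lemma 10

Call a random variable *known at time $t$* if it is a function of $(\varsigma,z_0^{(i)},\dots,z_{t-1}^{(i)})$.

**Step 1 (Decomposition).** Define

$$
\zeta_t=v^\top M_{i,-i}\,\xi_t^{(-i)},\qquad \varphi_t=v^\top M_{ii}\big(R^{(i)}(x_t)-R^{(i)}(x_t^{(i)},x_\star^{(-i)})-W_{i,-i}e_t^{(-i)}\big).
$$

Then

$$
T_{t+1}-T_t=\zeta_t-w^\top e_t^{(-i)}-\varphi_t+v^\top M_{ii}\big(g_t^{(i)}-R^{(i)}(x_t^{(i)},x_\star^{(-i)})\big), \tag{13}
$$

and the last term is known at time $t+1$. Assumption 1 gives $|\varphi_t|\le C\min\{1,\|e_t\|\}\,\|e_t^{(-i)}\|$. By Cauchy–Schwarz and (10),

$$
\sqrt{\eta_n}\sum_{t_0\le t<t_J}\mathbb E|\varphi_t|\to0 . \tag{14}
$$

**Step 2 (Gaussian coupling).** Let $\Phi_x$ be the distribution function of $v^\top M_{i,-i}\xi^{(-i)}(x,z)$ under $z\sim\mathcal D(x)$. Adjoin independent uniform variables $\upsilon_t$ and $\upsilon_j'$, and set

$$
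\omega_t=(1-\upsilon_t)\Phi_{x_t}(\zeta_t-)+\upsilon_t\Phi_{x_t}(\zeta_t).
$$

This is the randomized probability integral transform, so $\zeta_t=\Phi_{x_t}^{-1}(\omega_t)$ almost surely. Because $\mathcal D(x_t)$ is a product measure, $\omega_t$ is uniform and independent of $(\varsigma,(z_s,\upsilon_s)_{s<t},z_t^{(i)})$. In particular, the variables $\zeta_t^\star=\Phi_{x_\star}^{-1}(\omega_t)$ are i.i.d., with mean zero and variance $q$.

The variables $\zeta_t-\zeta_t^\star$ are martingale differences. Their conditional variance is the squared Wasserstein-2 distance between $\Phi_{x_t}$ and $\Phi_{x_\star}$. By Assumption 2, this distance is a bounded function of $x_t$ that tends to zero as $x_t\to x_\star$. The second limit in (10) therefore gives

$$
\eta_n\sum_{t_0\le t<t_J}\mathbb E(\zeta_t-\zeta_t^\star)^2\to0 . \tag{15}
$$

Apply the same transform, using $\upsilon_j'$, to the block sum $\sqrt{\eta_n}\sum_{t_j\le t<t_{j+1}}\zeta_t^\star$. Let $N_j$ be the image of the result under the quantile function of $\mathsf N(0,q\delta)$. The law of the block sum converges to $\mathsf N(0,q\delta)$ in Wasserstein-2 distance, by the central limit theorem and convergence of the variance. Hence the block sum differs from $N_j$ by $o(1)$ in $L^2$. Together with (14) and (15), this shows that

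$$
\Theta_j=\sqrt{\eta_n}\sum_{t_0\le t<t_j}(\zeta_t-\varphi_t)-\sum_{l<j}N_l\qquad\text{satisfies}\qquad\mathbb E|\Theta_j|\to0 .
$$

**Step 3 (Revealing the errors).** The errors $\Theta_j$ need not be small in $L^2$, so we disclose a rounded version of them to player $i$. Let $K_j$ be an integer nearest to $\Theta_j/\delta$. Then $\mathbb E|K_j|\le2\mathbb E|\Theta_j|/\delta\to0$. For every $\lambda>0$, Gibbs' inequality gives

$$
\mathsf H(K_j)\le\lambda\,\mathbb E|K_j|+\log\sum_{m\in\mathbb Z}\mathrm e^{-\lambda|m|}.
$$

Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $\mathsf H(K_j)\to0$.

**Step 4 (The tracking system).** Define

$$
\mathcal G_j=\sigma\big(\varsigma,(z_t^{(i)})_{t<t_j},(K_l)_{l\le j}\big),\qquad\mathcal H_j=\sigma\big(\varsigma,(z_t,\upsilon_t)_{t<t_j},(\upsilon_l')_{l<j}\big).
$$

Set $U_0=\sqrt{\eta_n}\,T_n$ and $b_0=0$, and for $0\le j<J$ let

$$
b_{j+1}=-\sqrt{\eta_n}\sum_{t_j\le t<t_{j+1}}w^\top e_t^{(-i)},\qquad U_{j+1}=U_j+b_j+N_j .
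$$

The drift is delayed by one block so that $b_j$ is $\mathcal H_j$-measurable. By Step 2, $N_j$ is independent of $\mathcal H_j$. Cauchy–Schwarz gives

$$
\sum_j\|b_j\|_2^2\le\ell\eta_n\sum_{t_0\le t<t_J}\mathbb E(w^\top e_t^{(-i)})^2\to J\delta^2\beta^2 .
$$

Since player $i$ is isolated, $E_j-\sqrt{\eta_n}\,T_{t_j}$ is known at time $t_j$. By (13), so is $\sqrt{\eta_n}\,T_{t_j}-U_j-b_j-\Theta_j$. Thus $U_j$ differs from a $\mathcal G_j$-measurable variable by $E_j-b_j-(\Theta_j-\delta K_j)$. This proves the bound on $\Delta_j$.

**Step 5 (Information).** The chain rule gives

$$
\iota_j\le\mathsf H(K_{j+1})+\sum_{t_j\le t<t_{j+1}}\mathsf I\big(U_{j+1};z_t^{(i)}\,\big|\,\mathcal G_j,(z_s^{(i)})_{s<t}\big).
$$

Let $\mathcal K_t$ be generated by $\varsigma$, $(z_s,\upsilon_s)_{s<t}$, and all the variables $\omega_s$ and $\upsilon_l'$. For $t_j\le t<t_{j+1}$, both $U_{j+1}$ and the conditioning variables are $\mathcal K_t$-measurable. By Step 2, the variables $(\omega_s)_{s\ge t}$ and $(\upsilon_l')_l$ are jointly independent of $(\varsigma,(z_s,\upsilon_s)_{s<t},z_t^{(i)})$. So the law of $z_t^{(i)}$ given $\mathcal K_t$ is still $\mathcal D_i(x_t)$.

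The measure $\mathcal D_i(x_t^{(i)},x_\star^{(-i)})$ is known at time $t$. By (4) and Assumption 3, the $t$-th summand is at most $\frac12\mathbb E[e_t^{(-i)\top}F_i\,e_t^{(-i)}]$. Summing over the window and using (10) and Step 3 gives $\sum_j\iota_j\le\frac12J\delta f+o(1)$. ∎

### B.2 Proof of Corollary 6

Choose a unit vector $v$ with $q>0$. Put $\varepsilon_t=\sqrt t\,\langle v,r_t^{(i)}\rangle$ and $\Gamma_t=T_t/\sqrt t$, so that

$$
\sqrt t\,\langle v,\widehat x_t^{(i)}-x_\star^{(i)}\rangle=\varepsilon_t-\Gamma_t .
$$

Burkholder's inequality and Assumption 2 give $\sup_t\mathbb E\Gamma_t^4<\infty$. Since $\varepsilon_t\to0$ in probability, we can choose $L_t\to\infty$ so slowly that $\mathbb E\min\{\varepsilon_t^2,4L_t^2\}\to0$.

Modify $\widehat x_t^{(i)}$ in the direction $v$ by clipping the displayed quantity to $[-L_t,L_t]$. This is allowed because the procedures in Theorem 5 may depend on the game. The decisions are unchanged, and player $i$ remains isolated. The new value $\varepsilon_t'$ of $\varepsilon_t$ satisfies

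$$
|\varepsilon_t'|\le\min\{|\varepsilon_t|,2L_t\}+\Gamma_t^2/L_t .
$$

Hence $D_t=t\,\mathbb E(\varepsilon_t')^2$ is finite and $o(t)$. Lemma 13 provides an admissible sequence with $\eta_tD_t\le1$, so the modified procedure has $A\le1$. Theorem 5, applied with the total cost, gives $\liminf_n\mathcal C_n/\sum_{t<n}\eta_t\ge\mathfrak c$. Finally, $t\eta_t\to\infty$ implies $\sum_{t<n}\eta_t/\log n\to\infty$. ∎

## Appendix C. Supplementary Results

**Lemma 13.** *Let $D_t\in[0,\infty)$ satisfy $D_t=o(t)$. Then there is an admissible sequence with $1/\eta_t\ge D_t+\sqrt{t+1}$ for all $t$.*

*Proof.* Let $1/\eta_t$ be the least concave majorant of $D_t+\sqrt{t+1}$. It is $o(t)$, because for each $\varepsilon>0$ some affine function of slope $\varepsilon$ is a majorant. A positive concave sequence that is $o(t)$ is nondecreasing and has increments tending to zero. It is unbounded because it dominates $\sqrt{t+1}$. ∎

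**Lemma 14.** *Let $q>0$ and $A,\beta,f\ge0$. If $2\alpha q\le(\alpha\sqrt A+\beta)^2+qf$ for all $\alpha>0$, then $q\le2\beta\sqrt A+Af$.*

*Proof.* Letting $\alpha\to\infty$ shows that $A>0$. If $q\le\beta\sqrt A$, the claim is immediate. Otherwise take $\alpha=(q-\beta\sqrt A)/A$, for which $\alpha\sqrt A+\beta=q/\sqrt A$, and rearrange. ∎

**Lemma 15.** *Let $(\eta_t)$ be admissible, and let all eigenvalues of $H$ have positive real part. Suppose that $\chi_{t+1}=(I-\eta_tH_t)\chi_t+\varepsilon_t$ for $t\ge1$, where the deterministic matrices $H_t$ converge to $H$ and $\chi_1$ is square-integrable. Suppose also that the $\varepsilon_t$ are independent and centered, with covariances converging to $\Gamma$. Then $\eta_t\mathbb E\chi_t\chi_t^\top$ converges to the unique solution $\Pi$ of $H\Pi+\Pi H^\top=\Gamma$.*

*Proof.* The eigenvalues of the operator $\mathcal L(P)=HP+PH^\top$ have positive real part. So $\mathcal L$ is invertible, and in a suitable norm, $\|\mathrm{Id}-\eta\mathcal L\|\le1-c_0\eta$ for some $c_0>0$ and all small $\eta>0$.

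Suppose first that $\chi_1$ is independent of the noise. Then $\Pi_t=\eta_t\mathbb E\chi_t\chi_t^\top$ satisfies

$$
\Pi_{t+1}-\Pi=(\mathrm{Id}-\eta_t\mathcal L)(\Pi_t-\Pi)+o(\eta_t)\big(1+\|\Pi_t-\Pi\|\big).
$$

Since $\sum_t\eta_t=\infty$, it follows that $\Pi_t\to\Pi$.

In general, write $\chi_t$ as the solution started from zero plus the noiseless solution started from $\chi_1$. The first case applies to both summands, with $\Gamma=0$ for the second. The cross terms vanish in the limit by Cauchy–Schwarz. ∎
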